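# Decentralized Federated Learning With Communication Errors: A Short Proof of the Convergence Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhai, Yuan and Wang bounded the average squared gradient of decentralized federated learning (DFL) in terms of the spectral gap of the mixing matrix and the errors of over-the-air aggregation. This paper gives a short, self-contained proof of their bound, with its exact constants, for nonconvex losses and arbitrary communication errors. Most of the work in existing proofs goes into the disagreement among devices, which is handled either by expanding the iteration in powers of the mixing matrix or by tuning and summing a recursion for squared errors. We instead take the root-mean-square norm of the whole trajectory, where one triangle inequality suffices. A standard descent step then completes the proof. The same argument gives a smaller bound and allows a learning rate $9\sqrt M$ times larger for $M$ devices.

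## I. Introduction

In decentralized federated learning (DFL), devices train a shared model without a server. Each device takes stochastic gradient steps on its own data and averages its model with those of its neighbors. Over wireless links, this averaging is distorted by fading and noise. Zhai, Yuan and Wang [1] studied a multiple-input multiple-output over-the-air scheme (MIMO OA-DFL) and quantified the effect of the distortion on learning. Their main theorem, [1, Proposition 1], supplies the objective for their design of beamformers and mixing weights.

The central task in such a theorem is to control the distance between the local models and their average. For nonconvex losses, two methods are in common use. The first, used by Lian et al. [2] and followed in [1], expands each local model over all past rounds and estimates the resulting double sums. The second, represented by Koloskova et al. [3], derives a recursion for the squared disagreement by Young's inequality, with a parameter tuned to the spectral gap. The recursion is then summed or built into a potential function. Chellapandi et al. [4] take this route for independent zero-mean channel noise. Finer spectral estimates for error-free links appear in [5].

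Unsquared estimates are familiar in convex optimization. Yuan, Ling and Yin [6] bound the disagreement through a uniform gradient bound and treat the average model as inexact gradient descent. Nedić, Olshevsky and Shi [7] compare norms of entire sequences in a small-gain argument. Larsson and Michelusi [8] give a simple root-mean-square analysis that includes noisy links. The arguments of [7], [8] use strong convexity, which is absent in [1].

In this paper, we carry the sequence-norm viewpoint over to the theorem of [1]. The disagreement contracts without any convexity, and the descent step needs only its mean square over all rounds. We therefore estimate that one number directly. The contributions are as follows.

- We prove [1, Proposition 1] with a disagreement estimate that consists of one identity and one triangle inequality. It uses no matrix powers, geometric series, tuned parameter or potential function.
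- We read off a stronger bound from the same proof. It also covers mixing matrices that change in every round.
- We show that the learning-rate and initialization conditions implicit in [1] cannot be removed. Thus making them explicit does not weaken the theorem.

The individual tools are not new. The descent step is the inexact-gradient inequality used in [6], the use of sequence and root-mean-square norms follows [7], [8], and the cancellation of the common gradient from the disagreement appears, for example, in [9]. Our contribution is the short proof that they give together.

Section II describes the model. Section III states the results and compares the proof with earlier ones, and Section IV concludes. Appendix A contains the entire proof of the convergence bound, and Appendix B contains the counterexamples.

*Notations:* We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Euclidean, Frobenius and spectral norms, and $\lambda_i(\cdot)$ for the $i$-th largest eigenvalue. The all-ones vector in $\mathbb R^M$ is $\mathbf 1$, and $\mathbf J=\mathbf 1\mathbf 1^{\mathrm T}/M$, $\mathbf P=\mathbf I-\mathbf J$. For a sequence $\mathbf Z=(\mathbf Z^{(0)},\dots,\mathbf Z^{(T-1)})$ of random matrices or vectors, we put

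$$
\|\mathbf Z\|_T\triangleq\Big(\frac1T\sum_{t=0}^{T-1}\mathbb E\|\mathbf Z^{(t)}\|_F^2\Big)^{1/2}.
$$

This is an $L^2$ norm, so it obeys the triangle inequality. Also, $\|\mathbf Z\mathbf A\|_T\le\|\mathbf Z\|_T\|\mathbf A\|_2$ for any fixed matrix $\mathbf A$.

## II. Learning and Communication Models

### A. Decentralized Federated Learning

A network of $M\ge2$ devices seeks to minimize

$$
f(\mathbf x)=\frac1M\sum_{i=1}^M f_i(\mathbf x),\qquad f_i(\mathbf x)=\mathbb E_{\xi_i\sim\mathcal D_i}F(\mathbf x,\xi_i),\qquad \mathbf x\in\mathbb R^D. \tag{1}
$$

The minimum value is denoted by $f^\star$. In round $t$, device $i$ holds the model $\mathbf x_i^{(t)}$. The model matrix, the average model and the disagreement are

$$
\mathbf X^{(t)}=[\mathbf x_1^{(t)},\dots,\mathbf x_M^{(t)}],\qquad \bar{\mathbf x}^{(t)}=\frac{\mathbf X^{(t)}\mathbf 1}{M},\qquad \mathbf Y^{(t)}=\mathbf X^{(t)}\mathbf P.
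$$

The $i$-th column of $\mathbf Y^{(t)}$ is $\mathbf x_i^{(t)}-\bar{\mathbf x}^{(t)}$.

As in [1, Algorithm 1], all devices start from the same fixed model, so $\mathbf Y^{(0)}=\mathbf 0$. The proof in [1] takes this model to be zero; here it is arbitrary. Given $\mathbf X^{(t)}$, the devices draw independent samples $\xi_i^{(t)}\sim\mathcal D_i$.

### B. Aggregation With Communication Errors

With mixing matrix $\mathbf W$ and learning rate $\lambda>0$, one round is

$$
\mathbf X^{(t+1)}=\mathbf X^{(t)}\mathbf W-\mathbf E^{(t)}-\lambda\big[\nabla F(\mathbf x_1^{(t)},\xi_1^{(t)}),\dots,\nabla F(\mathbf x_M^{(t)},\xi_M^{(t)})\big]. \tag{2}
$$

Here $\mathbf E^{(t)}$ is the ideal aggregate $\mathbf X^{(t)}\mathbf W$ minus the aggregate actually received. We allow it to be any random matrix. It may be biased, correlated over time, and dependent on the models and samples. In particular, (2) covers MIMO OA-DFL with any channels and beamformers. Expectations are taken over all randomness.

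## III. Convergence Analysis

### A. Assumptions

We work under the three assumptions of [1].

**Assumption 1** (Mixing). The matrix $\mathbf W\in[0,1]^{M\times M}$ is symmetric and doubly stochastic, and

$$
\rho\triangleq\max\{|\lambda_2(\mathbf W)|,|\lambda_M(\mathbf W)|\}<1.
$$

In the notation of [1], $\rho=\sqrt{\delta(\mathbf W)}$.

**Assumption 2** (Smoothness). Each $f_i$ is differentiable and has an $\omega$-Lipschitz gradient, where $\omega>0$.

**Assumption 3** (Variance and heterogeneity). For all $\mathbf x$ and $i$, the stochastic gradient $\nabla F(\mathbf x,\xi_i)$ has mean $\nabla f_i(\mathbf x)$, and

$$
\mathbb E\|\nabla F(\mathbf x,\xi_i)-\nabla f_i(\mathbf x)\|^2\le\alpha^2,\qquad \frac1M\sum_{j=1}^M\|\nabla f_j(\mathbf x)-\nabla f(\mathbf x)\|^2\le\beta^2,
$$

where $\alpha,\beta\ge0$.

The bound of [1] involves

$$
G(\mathbf W)\triangleq\frac{\omega^2}{(1-\rho)^2-27M\lambda^2\omega^2}.
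$$

Its derivation tacitly takes both $G(\mathbf W)$ and $\frac12-27M\lambda^2G(\mathbf W)$ to be positive. Together, these two requirements are equivalent to

$$
9\sqrt M\,\lambda\omega<1-\rho, \tag{3}
$$

which implies the condition $\lambda\le1/\omega$ stated in [1]. Proposition 3 below shows that (3) is exactly the range in which the bound is true.

### B. Convergence Bound for MIMO OA-DFL

We first state the theorem of Zhai, Yuan and Wang. Let $\Delta\triangleq f(\bar{\mathbf x}^{(0)})-f^\star$.

**Proposition 1** ([1, Proposition 1]). *Suppose that Assumptions 1–3 and (3) hold. Then, for every $T\ge1$,*

$$
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar{\mathbf x}^{(t)})\|^2
\le{}&\frac{1}{\frac12-27M\lambda^2G(\mathbf W)}\bigg(\frac{\Delta}{\lambda T}+\frac{\alpha^2}{M}+(3M\alpha^2\lambda^2+27M\beta^2\lambda^2)G(\mathbf W)\\
&+\frac{9G(\mathbf W)}{T}\sum_{t=0}^{T-1}\mathbb E\|\mathbf E^{(t)}\|_F^2+\frac{1}{\lambda^2M^2T}\sum_{t=0}^{T-1}\mathbb E\|\mathbf E^{(t)}\mathbf 1\|^2\bigg).
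\end{aligned}\tag{4}
$$

*Proof:* See Appendix A. ∎

The proof passes through two estimates that are stronger than (4) and hold for a wider range of learning rates.

**Proposition 2.** *Suppose that Assumptions 1–3 hold and $\lambda\omega<1-\rho$. Then, for every $T\ge1$,*

$$
\|\mathbf Y\|_T\le\frac{\lambda\sqrt M(\alpha+\beta)+\|\mathbf E\|_T}{1-\rho-\lambda\omega}, \tag{5}
$$

$$
\frac12\|\nabla f(\bar{\mathbf x})\|_T^2\le\frac{\Delta}{\lambda T}+\frac{\alpha^2}{M}+\frac{\omega^2}{M}\|\mathbf Y\|_T^2+\frac{\|\mathbf E\mathbf 1\|_T^2}{\lambda^2M^2}. \tag{6}
$$

*Proof:* These are Steps 1 and 2 of Appendix A. ∎

Next, we confirm that condition (3) and the common initial model belong to the theorem itself.

**Proposition 3.** *(a) Let $\mathbf W$ satisfy Assumption 1, and let $\lambda,\omega>0$ violate (3). Then either the right-hand side of (4) is undefined, or (4) fails for some losses satisfying Assumptions 2 and 3.*

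*(b) If the devices may start from different models, then (4) can fail even under (3).*

*Proof:* See Appendix B. ∎

*Remark 1 (Changing weights).* The proof uses only three properties of the mixing matrix: $\mathbf W\mathbf 1=\mathbf 1$, $\mathbf 1^{\mathrm T}\mathbf W=\mathbf 1^{\mathrm T}$ and $\|\mathbf W-\mathbf J\|_2\le\rho$. Each is used within a single round. Propositions 1 and 2 therefore hold for any matrices $\mathbf W^{(t)}$ that have these properties almost surely, even if they are asymmetric or chosen adaptively. This is relevant to [1], whose design optimizes the mixing matrix round by round.

*Remark 2 (Sharpness of (5)).* Take $M=2$, $D=1$, $F(x,\xi)=\omega x^2/2$, and the mixing matrix with eigenvalues $1$ and $-\rho$. Let $\mathbf X^{(0)}=\mathbf 0$ and $\mathbf E^{(t)}=(-1)^t[1,-1]$. Then $\alpha=\beta=0$ and

$$
\mathbf Y^{(t)}=(-1)^t\sum_{k=0}^{t-1}(\rho+\lambda\omega)^k\,[1,-1].
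$$

Thus (5) becomes an equality as $T\to\infty$, and the disagreement is unbounded if $\lambda\omega\ge1-\rho$. The same stability threshold appears in [6, Section 2.1].

### C. Comparison With Existing Proofs

The nonconvex proofs discussed in Section I all contain a descent step like ours. They differ in how they bound the disagreement.

- **Expansion [1], [2].** Each local model is expanded in powers of $\mathbf W$. The noise, gradient and (in [1]) error sums are estimated separately, with cross terms between rounds. The order of summation is then exchanged. Finally, both the disagreement and the global gradient must be moved back to the left-hand side.
- **Squared recursion [3], [4].** The update is squared using $\|a+b\|^2\le(1+c)\|a\|^2+(1+c^{-1})\|b\|^2$, with $c$ tuned to the gap. The squared input is split again, and the learning rate is restricted so that the enlarged coefficient still contracts. The recursion is then summed, or added to the loss with a suitable weight. This is the simplest earlier method known to us for nonconvex losses.
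- **This paper.** Taking the norm of the update gives (10), a linear inequality in the single unknown $\|\mathbf Y\|_T$. No bound for an individual round is needed. This step uses neither independence nor unbiasedness.

The global gradient does not occur in (10). This is why (6) has the coefficient $\frac12$ where (4) has $\frac12-27M\lambda^2G(\mathbf W)$. For error-free links, [3], [5] obtain a finer dependence on the sampling noise than either (4) or (6). That refinement is not part of the theorem of [1], and we do not claim it.

## IV. Conclusions

We proved the convergence bound of [1] from one triangle inequality for the disagreement and one descent step for the average model. The proof covers every learning rate for which that bound is true. It also gives a smaller bound for all $\lambda\omega<1-\rho$, with arbitrary communication errors and round-dependent mixing matrices.

## Appendix A: Proof of Propositions 1 and 2

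We may assume $\|\mathbf E\|_T<\infty$ in (4) and (5), since otherwise their right-hand sides are infinite. Because the gradients are Lipschitz, induction on (2) then shows that $\mathbf X^{(0)},\dots,\mathbf X^{(T)}$ have finite second moments. Likewise, in (6) we may assume that the right-hand side is finite.

Put $\mathbf g^{(t)}=\nabla f(\bar{\mathbf x}^{(t)})$. Let $\mathbf N^{(t)}$, $\mathbf S^{(t)}$ and $\mathbf H^{(t)}$ be the matrices whose $i$-th columns are, respectively,

$$
\nabla F(\mathbf x_i^{(t)},\xi_i^{(t)})-\nabla f_i(\mathbf x_i^{(t)}),\qquad
\nabla f_i(\mathbf x_i^{(t)})-\nabla f_i(\bar{\mathbf x}^{(t)}),\qquad
\nabla f_i(\bar{\mathbf x}^{(t)})-\mathbf g^{(t)}.
$$

Then (2) reads

$$
\mathbf X^{(t+1)}=\mathbf X^{(t)}\mathbf W-\lambda\mathbf g^{(t)}\mathbf 1^{\mathrm T}-\lambda\big(\mathbf N^{(t)}+\mathbf S^{(t)}+\mathbf H^{(t)}\big)-\mathbf E^{(t)}. \tag{7}
$$

Assumptions 2 and 3 and the definition of $f$ give

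$$
\|\mathbf N\|_T\le\sqrt M\alpha,\qquad \|\mathbf S\|_T\le\omega\|\mathbf Y\|_T,\qquad \|\mathbf H\|_T\le\sqrt M\beta,\qquad \mathbf H^{(t)}\mathbf 1=\mathbf 0. \tag{8}
$$

**Step 1: Disagreement.** Multiply (7) on the right by $\mathbf P$. Since $\mathbf 1^{\mathrm T}\mathbf P=\mathbf 0$ and $\mathbf W\mathbf P=\mathbf W-\mathbf J=\mathbf P(\mathbf W-\mathbf J)$,

$$
\mathbf Y^{(t+1)}=\mathbf Y^{(t)}(\mathbf W-\mathbf J)-\big[\lambda\big(\mathbf N^{(t)}+\mathbf S^{(t)}+\mathbf H^{(t)}\big)+\mathbf E^{(t)}\big]\mathbf P. \tag{9}
$$

The symmetric matrix $\mathbf W-\mathbf J$ has eigenvalues $0,\lambda_2(\mathbf W),\dots,\lambda_M(\mathbf W)$, so $\|\mathbf W-\mathbf J\|_2=\rho$. Also, $\|\mathbf P\|_2=1$.

Because $\mathbf Y^{(0)}=\mathbf 0$, the sequence $(\mathbf Y^{(1)},\dots,\mathbf Y^{(T)})$ on the left of (9) has norm at least $\|\mathbf Y\|_T$. The triangle inequality and (8) therefore give

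$$
\|\mathbf Y\|_T\le(\rho+\lambda\omega)\|\mathbf Y\|_T+\lambda\sqrt M(\alpha+\beta)+\|\mathbf E\|_T. \tag{10}
$$

This is (5).

**Step 2: Descent.** Multiply (7) on the right by $\mathbf 1/M$ to obtain

$$
\bar{\mathbf x}^{(t+1)}=\bar{\mathbf x}^{(t)}-\lambda\big(\mathbf g^{(t)}+\mathbf r^{(t)}\big),\qquad
\mathbf r^{(t)}\triangleq\frac{(\mathbf N^{(t)}+\mathbf S^{(t)})\mathbf 1}{M}+\frac{\mathbf E^{(t)}\mathbf 1}{\lambda M}.
$$

Since $\nabla f$ is $\omega$-Lipschitz, $f(\mathbf x+\mathbf v)\le f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf v\rangle+\frac\omega2\|\mathbf v\|^2$. With $\lambda\omega\le1$, this gives

$$
\begin{aligned}
f(\bar{\mathbf x}^{(t+1)})-f(\bar{\mathbf x}^{(t)})
&\le-\lambda\langle\mathbf g^{(t)},\mathbf g^{(t)}+\mathbf r^{(t)}\rangle+\frac\lambda2\|\mathbf g^{(t)}+\mathbf r^{(t)}\|^2\\
&=\frac\lambda2\big(\|\mathbf r^{(t)}\|^2-\|\mathbf g^{(t)}\|^2\big).
\end{aligned}
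$$

Sum over $t$, use $f\ge f^\star$, take expectations and divide by $\lambda T$:

$$
\frac12\|\mathbf g\|_T^2\le\frac{\Delta}{\lambda T}+\frac12\|\mathbf r\|_T^2
\le\frac{\Delta}{\lambda T}+\frac{\|(\mathbf N+\mathbf S)\mathbf 1\|_T^2}{M^2}+\frac{\|\mathbf E\mathbf 1\|_T^2}{\lambda^2M^2}. \tag{11}
$$

Given $\mathbf X^{(t)}$, the matrix $\mathbf S^{(t)}$ is fixed, and the columns of $\mathbf N^{(t)}$ are independent with mean zero. Hence, by (8),

$$
\|(\mathbf N+\mathbf S)\mathbf 1\|_T^2=\|\mathbf N\|_T^2+\|\mathbf S\mathbf 1\|_T^2\le M\alpha^2+M\omega^2\|\mathbf Y\|_T^2.
$$

Inserting this in (11) gives (6).

**Step 3: The constants in (4).** Under (3), we have $1-\rho-\lambda\omega\ge\frac89(1-\rho)$. Since $M\ge2$,

$$
M(1-\rho-\lambda\omega)^2\ge(1-\rho)^2\ge\frac{\omega^2}{G(\mathbf W)}.
$$

Squaring (5) and using $(a+b+c)^2\le3(a^2+b^2+c^2)$ now yields

$$
\frac{\omega^2}{M}\|\mathbf Y\|_T^2\le3G(\mathbf W)\big(M\alpha^2\lambda^2+M\beta^2\lambda^2+\|\mathbf E\|_T^2\big).
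$$

So the right-hand side of (6) is at most the expression in large parentheses in (4). The prefactor in (4) is at least $2$, and (4) follows. ∎

## Appendix B: Proof of Proposition 3

Both examples have $D=1$, exact gradients ($\alpha=0$) and no communication errors.

(a) Let $F(x,\xi)=\omega x^2/2+\xi x$. Let $\mathcal D_i$ be the point mass at $b_i$, where $\sum_ib_i=0$ and $\beta^2=\frac1M\sum_ib_i^2>0$. Start from $\mathbf X^{(0)}=\mathbf 0$. Then $\Delta=0$ and $\bar x^{(t+1)}=(1-\lambda\omega)\bar x^{(t)}=0$, so the left-hand side of (4) is zero.

Put $q=27M\lambda^2\omega^2$. The right-hand side of (4) is undefined if $(1-\rho)^2\in\{q,3q\}$. Otherwise it equals

$$
\frac{2q\beta^2}{(1-\rho)^2-3q}.
$$

This is negative, because the failure of (3) means $(1-\rho)^2\le3q$.

(b) Let $M=2$ and $f_1=f_2=f$, where $f(x)=\omega x^2/2$ for $x\ge0$ and $f(x)=\omega x^2/4$ for $x<0$. Start from $\mathbf X^{(0)}=[1,-1]$. Then $\beta=\Delta=0$, so the right-hand side of (4) is zero. However, $\bar x^{(1)}=-\lambda\omega/4$ is not a stationary point of $f$. The left-hand side is therefore positive for every $T\ge2$. ∎
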